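# Fair Learning from Locally Private Attributes for Arbitrary Groups: Interaction Turns a Product into a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution that may not collect race, sex or age can still ask for locally private reports of them. We determine how many individuals it then needs in order to learn an accurate predictor that is non-discriminatory on a given family of possibly overlapping groups. For every family and every hypothesis class of VC dimension $d$, the answer is $d\,\kappa_\infty^2/(\epsilon\alpha)^2$ with one round of reports and $(d+\kappa_{\rm br}^2)/(\epsilon\alpha)^2$ with unrestricted interaction, up to logarithmic factors and a constant rescaling of the tolerance $\alpha$. Here $\epsilon$ is the privacy level and $\kappa_{\rm br}\le\kappa_\infty$ are factorization norms of the family. The additive bound is attained by an oracle-efficient learner that takes two bits from each person. We also prove that, in general, no constant number of rounds attains it.

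## 1 Introduction

Automated decisions about credit, hiring and housing are expected to treat demographic groups alike. Checking this requires the information that people are least willing, and institutions least permitted, to put in a database. The difficulty grows when groups overlap. A lender whose error rates are balanced across sexes and across races may still fail older women of one race [KNRW18], so it has to attend to many intersections of attributes that it cannot observe.

Mozannar, Ohannessian and Srebro [MOS20] proposed that each individual release the protected attribute once, by randomized response, and showed how to learn a fair predictor from this release. They identified its main cost: their bound on discrimination is the *product* of a privacy penalty, which grows with the number of groups, and the complexity of the hypothesis class. Their correction step moves this product into the error bound and needs the report at prediction time. Is the product a weakness of one mechanism, or the true price of not seeing the attribute?

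In this work we answer this question for predictors that use only the non-sensitive features. The model is set out in Section 3. We make four contributions.

- We describe the difficulty of a group family by three factorization norms $\kappa_1\le\kappa_{\rm br}\le\kappa_\infty$, and build a private auditor whose cost is governed by $\kappa_{\rm br}$. (Section 4)
- For every group family and every hypothesis class, we show that a one-time release needs about $d\,\kappa_\infty^2/(\epsilon\alpha)^2$ individuals, whatever the mechanism, and that this many suffice. (Section 5.1)
- We give an interactive, oracle-efficient learner that needs only about $(d+\kappa_{\rm br}^2)/(\epsilon\alpha)^2$ individuals. A matching lower bound holds for every family, every class and every interactive protocol. (Section 5.2)
- We show that a few rounds do not suffice: with $r$ rounds, the product $d\,\kappa_1^2$ persists up to a factor polynomial in $r$. (Section 5.3)

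For example, let the groups be the intersections of at most $w$ out of $m$ binary attributes, with $w$ fixed. The bounds of [MOS20], applied to the joint attribute, are exponential in $m$. Up to logarithmic factors, the optimal sample sizes for the hardest class of dimension $d$ are as follows.

| Rounds | Individuals |
|---|---|
| one, or any constant number | $d\cdot m^w/(\epsilon\alpha)^2$ |
| $\tilde O(1/\alpha^2)$, or unlimited | $(d+m^w)/(\epsilon\alpha)^2$ |

Thus, once $d\ge m^w$, interaction protects all these intersections at essentially the price of protecting one group.

## 2 Related Work

Fair classification is commonly treated as a game between a learner and an auditor [ABD+18, KNRW18], following [FS96]. The dependence of discrimination on model complexity is studied in [WGOS17, CGJ+19], and the cost of not using the attribute at prediction time in [HZ24]. These works observe the attribute during training. Noisy attributes are treated in [LZMV19, MOS20, CHKV21], central and federated privacy in [JKM+19, XY26], and local mechanisms that reduce unfairness in the data in [GA25]. To our knowledge, the sample complexity of fair learning for general group families under local privacy was not known, with or without interaction.

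The closest technical work is that of Edmonds, Nikolov and Ullman [ENU20] and Edmonds, Nikolov and Pitassi [ENP22]. They characterize non-interactive private query release and agnostic learning by the approximate $\gamma_2$ norm, which is essentially our $\kappa_\infty$. Theorem 1 builds on their mechanism and their duality argument. Its new part is that the cost must be paid $d$ times over.

For adaptive algorithms, general complexity measures are given by Feldman [Fel17] and by Chen and Rakhlin [CR25], and the dual form of $\kappa_{\rm br}$ is a quantity of the same kind. The general upper bounds of [CR25] multiply such a quantity by a logarithmic measure of problem size, which is the type of product we want to avoid. Lower bounds for fully interactive protocols appear in [DR19], and separations between numbers of rounds for other tasks in [JMR20, DF21].

Several of our tools have antecedents. The duality between indistinguishability and two-sided approximation is familiar from [Baz09]. Re-optimizing an estimator for the current weights is the idea of [LS20]. Our learner follows the perturbed leader [KV05], is analyzed as in [ALST14], and perturbs sample points as in [BDGR22, HHSY22]. The round lower bound combines a chain of hidden directions, in the spirit of [Nem94], with elementary symmetric polynomials, which [GY20] use to study limited independence.

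## 3 Problem Formulation

An individual has features $X\in\mathcal X$, a label $Y\in\{0,1\}$ and a protected attribute $A$ in a finite set $\mathcal A$. The attribute may be a vector of several characteristics. A *group* is a function $g:\mathcal A\to\{0,1\}$, and $\mathcal G$ is a family of groups, not all constant. A predictor $f:\mathcal X\to[0,1]$ gives the probability of predicting 1, and $\mathrm{err}(f)=\mathbb E|f(X)-Y|$. We measure discrimination by equalized odds, weighted by group size as in [KNRW18].

**Definition 1 (Discrimination).** Let
$$D_{g,y}(f)=\mathbb E\big[\mathbf 1\{Y=y\}\,g(A)\,\big(f(X)-\mathbb E[f(X)\mid Y=y]\big)\big],\qquad \mathrm{disc}(f)=\max_{g\in\mathcal G,\,y}|D_{g,y}(f)|.$$

There are $n$ individuals, drawn i.i.d. from an unknown distribution. As in [MOS20], the pairs $(x_i,y_i)$ are visible to the learner. We call them the *public data*. Each $a_i$ stays with its owner.

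**Definition 2 (Protocols).** In each round, all individuals simultaneously send a discrete, possibly empty, message. A message may depend on the sender's attribute and private coins, on all public data, on public coins and on all earlier messages. The protocol is *$\epsilon$-private* if, for all public data and public coins, changing one attribute changes the probability of any transcript by a factor of at most $e^\epsilon$.

An individual may speak in many rounds, so this is the fully interactive local model.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain the constants and have VC dimension $d$. Let $\Delta_{\mathcal H}$ be its convex hull, and for $\tau\in[0,1]$ let
$$\mathrm{OPT}_\tau=\inf\{\mathrm{err}(f):f\in\Delta_{\mathcal H},\ \mathrm{disc}(f)\le\tau\}.$$

**Definition 3 (Learning).** A protocol *$\alpha$-learns* $(\mathcal H,\mathcal G)$ if, for every distribution, with probability at least $9/10$ it outputs a predictor with $\mathrm{disc}(f)\le\alpha$ and $\mathrm{err}(f)\le\mathrm{OPT}_0+\alpha$.

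Our results are stronger than this definition in both directions. For any given $\tau$, our algorithms return $f\in\Delta_{\mathcal H}$ with
$$\mathrm{disc}(f)\le\tau+\alpha,\qquad \mathrm{err}(f)\le\mathrm{OPT}_\tau+\alpha. \tag{1}$$
Our lower bounds allow any output $f:\mathcal X\to[0,1]$ and an excess error as large as $1/200$.

Throughout, $0<\epsilon\le1$, $0<\alpha\le1/200$, $0<\delta\le1/2$ and $d\ge4$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Auditing for Discrimination

A private report cannot describe membership in all groups at once. It can describe a unit vector, so we ask how well membership can be read from one.

A *sketch* is a map $\Phi$ from $\mathcal A$ to the unit ball of a Euclidean space. An *$R$-readout* is a function $a\mapsto\omega_0+\langle\omega,\Phi(a)\rangle$ with $\omega_0\in\mathbb R$ and $\|\omega\|\le R$. A *bracket of norm $R$* consists of one sketch and, for every $g\in\mathcal G$, two $R$-readouts with $L_g\le g\le U_g$ pointwise. Its widths are $W_g=U_g-L_g$.

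**Definition 4.** Each of the following is the infimum of the values $R$ with the stated property.

- $\kappa_\infty(\alpha)$: some bracket of norm $R$ has $W_g(a)\le\alpha$ for all $g$ and $a$.
- $\kappa_{\rm br}(\alpha)$: for every distribution $p$ on $\mathcal A$, some bracket of norm $R$ has $\mathbb E_pW_g\le\alpha$ for all $g$.
- $\kappa_1(\alpha)$: for every $p$, some sketch has $R$-readouts $\tilde g$ with $\mathbb E_p|g-\tilde g|\le\alpha$ for all $g$.

All three are non-increasing in $\alpha$, and
$$\tfrac12-\alpha\le\kappa_1(\alpha)\le\kappa_{\rm br}(\alpha)\le\kappa_\infty(\alpha)\le\sqrt{|\mathcal G|}.$$
For the first inequality, take $p$ uniform on two values that some group separates. For the last, sketch the normalized membership vector.

**Example 1 (Disjoint groups).** The membership vector is itself a sketch, so all three norms are at most 1.

**Example 2 (Intersections).** Let $\mathcal A=\{\pm1\}^m$, and let each group fix at most $w$ coordinates. The normalized vector of characters of degree at most $w$ is a sketch, and it gives $\kappa_\infty^2\le\sum_{j\le w}\binom mj$.

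Conversely, take $p$ uniform. For $|S|=w$, the group $\{a:a_i=1\text{ for }i\in S\}$ has Fourier coefficient $2^{-w}$ at $S$. An $R$-readout within $\alpha$ of it forces $R\|\hat\Phi(S)\|\ge2^{-w}-\alpha$. Parseval's identity gives $\sum_S\|\hat\Phi(S)\|^2\le1$. Hence, for fixed $w$ and $\alpha\le2^{-w-1}$, all three squared norms are $\Theta(m^w)$.

**Example 3 (Thresholds).** Let the groups be the thresholds on $\{1,\dots,N\}$. Given $p$, cut the domain into $O(1/\alpha)$ intervals, each a single point or of mass at most $\alpha$. Sketching the interval gives $\kappa_{\rm br}^2=O(1/\alpha)$. In contrast, $\kappa_\infty=\Omega(\log N)$ by the margin bound of [FSSS03].

### 4.1 Discrimination that is hard to see

For $u\in\mathbb R^{\mathcal A}$ write $\|u\|_{\mathcal G}=\max_g|\langle g,u\rangle|$. Consider a random pair $(p,u)$ with finitely many values, where $p$ is a distribution on $\mathcal A$ and the entries of $u$ sum to zero. Call the pair *$(\beta,R)$-hidden* if
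$$\|u\|_{\mathcal G}=\beta\ \text{ always},\qquad \mathbb E\langle\varphi,u\rangle^2\le\beta^2/R^2\ \text{ for every fixed }\varphi\in[-1,1]^{\mathcal A}.$$
The perturbation $u$ moves some group by $\beta$, yet a question chosen in advance sees only about $\beta/R$ of it.

**Lemma 1.** *Let $\beta,R>0$.*

*(a) If $R<\kappa_\infty(2\beta)$, there is a $(\beta,R)$-hidden pair with $|u|\le p$ pointwise.*

*(b) If $R<\kappa_{\rm br}(2\beta)$, there is one with $p$ deterministic and $p+u\ge0$.*

*(c) If $R<\kappa_1(\beta)$, there is one with $p$ deterministic and $|u|\le p$.*

All omitted proofs are in Appendix A.

### 4.2 An optimistic auditor

The definition of $\kappa_{\rm br}$ refers to the distribution of $A$, which we do not know. A minimax argument trades it for a distribution over groups, which the auditor chooses.

**Lemma 2.** *Let $R>\kappa_{\rm br}(\alpha)$. For every distribution $\lambda$ on $\mathcal G$, some bracket of norm $R$ has $\mathbb E_{g\sim\lambda}W_g(a)\le2\alpha$ for every $a$. It can be found by a semidefinite program of size polynomial in $|\mathcal A|$ and $|\mathcal G|$.*

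Let $\theta=\tanh(\epsilon/4)$. For $\psi:\mathcal A\to[-1,1]$, let $\mathrm{RR}(\psi)$ be a random sign with mean $\theta\psi(a)$. It is $\epsilon/2$-private, because $(1+\theta)/(1-\theta)=e^{\epsilon/2}$. One such bit suffices to report a sketch, by a variant of the mechanism of [DJW18]. We call $N$ *$\sigma$-subgaussian* if $\mathbb Ee^{sN}\le e^{s^2\sigma^2/2}$ for all real $s$.

**Lemma 3.** *Let $\xi$ be a public standard Gaussian vector, let $Z=\mathrm{RR}(\|\Phi\|\,\mathrm{sign}\langle\xi,\Phi\rangle)$, and let $\tilde\Phi=\sqrt{\pi/2}\,Z\xi/\theta$. For every $\omega$ and $a$, the variable $\langle\omega,\tilde\Phi-\Phi(a)\rangle$ is $(C\|\omega\|/\epsilon)$-subgaussian.*

Substituting $\tilde\Phi$ for $\Phi(a)$ therefore gives an unbiased estimate of every readout.

Our auditor always reads the side of the bracket that overstates a violation. It cannot overlook a mistreated group, and by Lemma 2 the overstatement is small on the groups it currently weights. The next lemma shows that this is enough. In it, $\rho_j$ is the true violation, $\Delta_j$ the overstatement and $N_j$ the noise.

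**Lemma 4.** *Let $\mathcal K$ be a set of $K$ constraints. At step $j=1,\dots,B$, the auditor plays the distribution*
$$\lambda_j(k)\propto\exp\Big(\alpha\sum_{j'<j}\bar\rho_{j'}(k)\Big).$$
*It then receives $\rho_j+\Delta_j+N_j$ and sets $\bar\rho_j=\min\{\rho_j+\Delta_j+N_j,\,1/\alpha\}$ coordinatewise. Suppose that $\rho_j\in[-2,2]^{\mathcal K}$, $\Delta_j\ge0$ and $\langle\lambda_j,\Delta_j\rangle\le2\alpha$. Suppose also that each $N_j(k)$ is 1-subgaussian given $\rho_j$, $\Delta_j$ and the past. If $B\ge\log(2K/\delta)/\alpha^2$, then with probability $1-\delta$,*
$$\max_k\frac1B\sum_j\rho_j(k)\le\frac1B\sum_j\langle\lambda_j,\rho_j\rangle+C\alpha .$$

## 5 Learning Fair Predictors

Learning asks more than auditing. After finding a mistreated group, the learner must find which change of the predictor helps it. This is a $d$-dimensional question about that particular group.

### 5.1 One Round: The Costs Multiply

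**Theorem 1.** *For every $\mathcal H$ and $\mathcal G$, a one-round $\epsilon$-private protocol achieves (1) with probability $1-\delta$ using*
$$n\le C\,\frac{\big(d+\log(|\mathcal G|/\delta)\big)\,\kappa_\infty(c\alpha)^2}{\epsilon^2\alpha^2}$$
*individuals. Every one-round $\epsilon$-private protocol that $\alpha$-learns $(\mathcal H,\mathcal G)$ has*
$$n\ge c\,\frac{d\;\kappa_\infty(48\alpha)^2}{\epsilon^2\alpha^2}.$$

*Proof sketch.* For the upper bound, everyone reports a uniformly accurate sketch and the learner solves the empirical constrained problem. For the lower bound, we make every accurate predictor start with a disparity along a hidden direction $u$. It can be cancelled only by learning $\Omega(d)$ signs, each of which affects the attribute only along $u$. The reports were designed before $u$ was known, so each carries $O(\epsilon^2\alpha^2/\kappa_\infty^2)$ information about these signs. ∎

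The reports in the upper bound do not depend on $\mathcal H$ or on the public data. They can serve any downstream learner, as [MOS20] intended.

### 5.2 Many Rounds: The Costs Add

With interaction, the two players can ask separate questions. The auditor needs to know about all groups, but only for the current predictor. The learner needs to know about all predictors, but only for the current mixture of groups. Each individual gives one bit to each player, and nobody estimates the full table of predictors against groups.

Fix a target error $\eta\in[0,1]$ and a pool of $2T$ individuals. Let $\bar f_y$ be the mean of $f(x_i)$ over pool members with label $y$, or zero if there are none. The constraints are $\mathcal K=(\mathcal G\times\{0,1\}\times\{+,-\})\cup\{\mathrm{err}\}$. Individual $i$ contributes
$$\ell_i(f;g,y,\pm)=\pm\mathbf 1\{y_i=y\}\,(f(x_i)-\bar f_y)\,g(a_i)-\tau,\qquad \ell_i(f;\mathrm{err})=|f(x_i)-y_i|-\eta .$$
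The population versions are $\ell(f;g,y,\pm)=\pm D_{g,y}(f)-\tau$ and $\ell(f;\mathrm{err})=\mathrm{err}(f)-\eta$. All are affine in $f$. We seek to minimize
$$V_\eta(f)=\max_k\ell(f;k)=\max\{\mathrm{disc}(f)-\tau,\ \mathrm{err}(f)-\eta\}.$$
Below, a predictor is identified with its vector of values on the pool.

> **Algorithm 1: The two-bit game.**
> Input: $\eta$, $\tau$, a number $R>\kappa_{\rm br}(\alpha)$, and a pool of $2T$ individuals, where $T=Bb$.
>
> Put the pool in a uniformly random order $i_1,i_2,\dots$. For $j=1,\dots,B$:
>
> 1. Compute $\lambda_j$ as in Lemma 4. Take a bracket from Lemma 2 for the distribution that $\lambda_j$ induces on $\mathcal G$, giving the weight of $\mathrm{err}$ to any group.
> 2. Each of the next $b$ individuals $i$ sends two bits. The first reports the sketch as in Lemma 3, with a fresh Gaussian vector. The second is $Z_i=\mathrm{RR}(\psi_{y_i})$, where $\psi_y=\sum_g\big(\lambda_j(g,y,+)-\lambda_j(g,y,-)\big)g$.
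> 3. For $t=(j-1)b+1,\dots,jb$, with $i=i_t$:
>    - Draw $\zeta_t\in\mathbb R^{2T}$ with independent Laplace coordinates of scale $M=3/\theta$. Set $h_t=\arg\max_{h\in\mathcal H}\langle\zeta_t-\sum_{t'<t}v_{t'},\,h\rangle$.
>    - Let $v_t$ be the linear part of $\hat\ell_t(f)=\frac{Z_i}{\theta}(f(x_i)-\bar f_{y_i})+\lambda_j(\mathrm{err})\,\ell_i(f;\mathrm{err})-(1-\lambda_j(\mathrm{err}))\tau$.
> 4. For each $k$, give the auditor the batch average of $\ell_{i_t}(h_t;k)$. In it, replace $g(a_{i_t})$ by the estimate of $U_g(a_{i_t})$ where its coefficient is nonnegative, and by the estimate of $L_g(a_{i_t})$ elsewhere.
>
> Return $\bar h=\frac1T\sum_th_t$ and $\hat V=\frac1T\sum_t\hat\ell_t(h_t)$.

The questions within a batch depend on $\lambda_j$ but not on $h_t$. The learner can therefore update $T$ times while the protocol uses only $B$ rounds. Its regret is bounded by the following lemma.

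**Lemma 5.** *Suppose that $\|v_t\|_1\le M$ and that $\mathbb E[\,|v_t(i)|\mid\text{past}\,]\le M/T$ for every coordinate $i$. Let $h_t$ be as in step 3, with $\zeta_t$ independent of $v_t$ and the past. Then with probability $1-\delta$,*
$$\sum_t\langle v_t,h_t\rangle\le\min_{f\in\Delta_{\mathcal H}}\sum_t\langle v_t,f\rangle+CM\sqrt{T(d+\log(1/\delta))}.$$

A bisection over $\eta$ gives our main result.

**Theorem 2.** *For every $\mathcal H$ and $\mathcal G$, an $\epsilon$-private protocol achieves (1) with probability $1-\delta$ using*
$$n\le C\,\frac{d+\kappa_{\rm br}(c\alpha)^2\log\frac{|\mathcal G|}{\alpha\delta}}{\epsilon^2\alpha^2}\,\log\frac1\alpha$$
*individuals and $O\big(\alpha^{-2}\log\frac{|\mathcal G|}{\alpha\delta}\log\frac1\alpha\big)$ rounds. Each individual speaks at most once and sends two bits. The protocol makes at most $n$ calls to a cost-sensitive classification oracle for $\mathcal H$, and otherwise runs in time polynomial in $n$, $|\mathcal A|$ and $|\mathcal G|$.*

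*Every $\epsilon$-private protocol that $\alpha$-learns $(\mathcal H,\mathcal G)$, in any number of rounds, has*
$$n\ge c\,\frac{d+\kappa_{\rm br}(96\alpha)^2}{\epsilon^2\alpha^2}.$$

*Proof sketch.* Lemma 4 shows that $V_\eta(\bar h)\le\hat V+O(\alpha)$, at a privacy cost that does not involve $d$. Lemma 5 shows that $\hat V\le\inf_fV_\eta(f)+O(\alpha)$, at a cost that does not involve $\kappa_{\rm br}$. The same individuals serve both arguments, so the requirements add. For the lower bound, the first term is needed to repair one known group. The second is needed to notice that there is anything to repair, by Lemma 1(b). ∎

### 5.3 A Few Rounds Do Not Suffice

One might hope to find the mistreated groups in a pilot survey and then ask only about those. This fails, because repairing one group can harm another that the pilot had no way to detect.

**Theorem 3.** *For all $r\ge1$ and $d\ge5r$ there is a class $\mathcal H$ of VC dimension at most $d$ with the following property. For every $\mathcal G$, every $r$-round $\epsilon$-private protocol that $\alpha$-learns $(\mathcal H,\mathcal G)$ has*
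$$n\log(n+1)\ge c\,\frac{d\;\kappa_1(512r^2\alpha)^2}{r^5\,\epsilon^2\alpha^2}.$$

*Proof sketch.* We draw independent hidden directions $u_1,\dots,u_r$. Accuracy creates a disparity along $u_1$. Following a secret parity function on the $\ell$-th block of features moves the disparity from $u_\ell$ to $u_{\ell+1}$, and the last block removes it. Until the questions are aimed at one of its directions, a block is statistically indistinguishable from a block with no signal. So the protocol advances by at most one link per round. ∎

For intersections, Example 2 shows that this bound keeps its product form for all $r\le c\,2^{-w/2}\alpha^{-1/2}$. Theorems 1–3 together give the table in the introduction.

## 6 Discussion and Extensions

**Trading accuracy for fairness.** The second step of [MOS20] is meant to remove model complexity from the discrimination bound, and their Section 6 raises the same goal when no attribute information is available at prediction time. Our lower bounds tolerate an excess error of $1/200$. Under local privacy, a predictor that sees only $X$ therefore cannot have discrimination independent of $d$, even at a fixed sacrifice of accuracy. The guarantee of [CGJ+19] does not conflict with this, since it assumes that the constraints can be met with a margin larger than the training generalization error.

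**Conditional rates and other criteria.** If every event $\{Y=y,\,g(A)=1\}$ has probability at least $P_{\min}$, then running our algorithms with $\tau=0$ and tolerance $\alpha P_{\min}$ bounds the unweighted gaps in true and false positive rates by $\alpha$. The upper bounds also cover demographic parity and accuracy parity. One centers $f(x_i)$, respectively $|f(x_i)-y_i|$, over the whole pool, and the proofs are unchanged.

**What remains open.** Our upper and lower bounds differ by logarithms of $|\mathcal G|$ and $1/\alpha$, and evaluate the norms at tolerances a constant factor apart. For intersections, the number of rounds needed for the additive rate lies between about $\alpha^{-1/2}$ and $\alpha^{-2}$. We do not treat $\epsilon>1$, and our lower bounds do not cover predictors that receive a report at prediction time. Finally, time polynomial in $|\mathcal A|$ is exponential in the number of attributes, unless a bracket is known explicitly, as it is in Example 2.

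## 7 Conclusion

We characterized the sample complexity of fair learning from locally private attributes, for every group family and hypothesis class. With a one-time release, the complexity of the model and that of the groups multiply, whichever mechanism is used. With enough interaction they add, and two bits per person attain this. An institution that wants to protect many overlapping groups therefore gains by revising its questions as the model is trained.

## Appendix A. Deferred Proofs

We use two standard consequences of Dudley's inequality and the covering bound for VC classes [Ver18, Chapter 8], under the usual measurability assumptions.

- **(F1)** Let $x_1,\dots,x_n$ be fixed and let the $N_i$ be independent and $\sigma_i$-subgaussian. Then $\sup_{h\in\mathcal H}|\sum_iN_ih(x_i)|$ has mean at most $C\|\sigma\|_2\sqrt d$. With probability $1-\delta$ it is at most $C\|\sigma\|_2\sqrt{d+\log(1/\delta)}$.
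- **(F2)** With probability $1-\delta$, the empirical means of a class of VC dimension at most $d$ on $n$ i.i.d. points are all within $C\sqrt{(d+\log(1/\delta))/n}$ of their expectations.

### A.1 Section 4

**Proof of Lemma 1.** Write $\Phi(u)=\sum_au(a)\Phi(a)$. Let $\mathcal U\subset\mathbb R^{\mathcal A}$ be compact and convex with $0\in\mathcal U$, and let $\mathcal U_\beta=\{u\in\mathcal U:\|u\|_{\mathcal G}=\beta\}$. Suppose that every finitely supported distribution on $\mathcal U_\beta$ has $\max_\varphi\mathbb E\langle\varphi,u\rangle^2>\beta^2/R^2$. We claim that there are a sketch $\Phi$ and vectors $\omega_g^\pm$ of norm at most $R$ such that
$$\pm\langle g,u\rangle-\langle\omega_g^\pm,\Phi(u)\rangle\le\beta\qquad\text{for all }g\in\mathcal G,\ u\in\mathcal U. \tag{2}$$

If $\mathcal U_\beta$ is empty, then $\|u\|_{\mathcal G}<\beta$ on $\mathcal U$ and $\omega_g^\pm=0$ works. Otherwise, by convexity the maximum over $\varphi$ is attained in the finite set $\{\pm1\}^{\mathcal A}$. The minimax theorem gives a distribution $\mu$ on this set with $\mathbb E_{\varphi\sim\mu}\langle\varphi,u\rangle^2\ge\beta^2/R^2$ for all $u\in\mathcal U_\beta$.

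Let $\Phi(a)=(\sqrt{\mu(\varphi)}\,\varphi(a))_\varphi$. This is a unit vector, and $R\|\Phi(u)\|\ge\beta$ on $\mathcal U_\beta$. Any $u\in\mathcal U$ with $\|u\|_{\mathcal G}\ge\beta$ can be scaled down into $\mathcal U_\beta$, so it satisfies $\|u\|_{\mathcal G}\le R\|\Phi(u)\|$. Hence
$$\max_{u\in\mathcal U}\ \min_{\|\omega\|\le R}\big[\pm\langle g,u\rangle-\langle\omega,\Phi(u)\rangle\big]\le\beta.$$
Exchanging the maximum and minimum proves (2). Each part of the lemma now follows by contraposition.

(a) Let $\mathcal U$ consist of the vectors $u=(p'-p'')/2$ for distributions $p',p''$. Each satisfies $|u|\le p$ for $p=(p'+p'')/2$. If no hidden pair exists, (2) holds. Applied to point masses, it shows that $g-\langle\omega_g^+,\Phi\rangle$ varies by at most $2\beta$ over $\mathcal A$. Two shifts of $\langle\omega_g^+,\Phi\rangle$ then bracket $g$ with width at most $2\beta$, so $\kappa_\infty(2\beta)\le R$.

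(b) For fixed $p$, let $\mathcal U=\{p'-p:p'\text{ a distribution}\}$. Applied to point masses $p'$, (2) shows that
$$U_g(a)=\langle g,p\rangle+\beta+\langle\omega_g^+,\Phi(a)-\Phi(p)\rangle,\qquad L_g(a)=\langle g,p\rangle-\beta-\langle\omega_g^-,\Phi(a)-\Phi(p)\rangle$$
form a bracket with $\mathbb E_pW_g=2\beta$. If this happens for every $p$, then $\kappa_{\rm br}(2\beta)\le R$.

(c) For fixed $p$, let $\mathcal U=\{u:|u|\le p,\ \sum_au(a)=0\}$. Linear programming duality gives $\max_{u\in\mathcal U}\langle F,u\rangle=\min_{\omega_0}\mathbb E_p|F-\omega_0|$ for every $F\in\mathbb R^{\mathcal A}$. Take $F=g-\langle\omega_g^+,\Phi\rangle$. If (2) holds for every $p$, then $\kappa_1(\beta)\le R$. ∎

**Proof of Lemma 2.** Brackets of norm $R$ are closed under convex combinations. For weights $s$ and $1-s$, use the sketch $(\sqrt s\,\Phi,\sqrt{1-s}\,\Phi')$ and the vectors $(\sqrt s\,\omega,\sqrt{1-s}\,\omega')$. So the functions $a\mapsto\mathbb E_{g\sim\lambda}W_g(a)$ form a convex set. For every $p$, one of them has $p$-mean at most $\alpha$. By the minimax theorem, the infimum of their maxima over $a$ is at most $\alpha$. All the conditions are linear in the offsets and in the Gram matrix of the sketch and readout vectors, which gives the semidefinite program. ∎

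**Proof of Lemma 3.** For a unit vector $\mathbf u$ we have $\mathbb E[\xi\,\mathrm{sign}\langle\xi,\mathbf u\rangle]=\sqrt{2/\pi}\,\mathbf u$. Hence $\mathbb E\tilde\Phi=\Phi(a)$. Moreover, $|\langle\omega,\tilde\Phi\rangle|=\sqrt{\pi/2}\,|\langle\omega,\xi\rangle|/\theta$ is the absolute value of a Gaussian, and $\theta\ge\epsilon/5$. Centering changes the subgaussian parameter by at most a constant factor. ∎

**Proof of Lemma 4.** Let $\mathbb E_j$ and $\mathbb P_j$ condition on $\rho_j$, $\Delta_j$ and the past. Let $S_j=\sum_k\lambda_j(k)e^{\alpha\bar\rho_j(k)}$. The product of the $S_j$ telescopes to $K^{-1}\sum_k\exp(\alpha\sum_j\bar\rho_j(k))$. So for every $k$,
$$\alpha\sum_j\bar\rho_j(k)\le\log K+\sum_j\log S_j. \tag{3}$$

The map $x\mapsto e^{\alpha\min\{x,1/\alpha\}}$ is $e\alpha$-Lipschitz and at most $e^{\alpha x}$. Therefore
$$\mathbb E_jS_j\le\sum_k\lambda_j(k)e^{\alpha\rho_j(k)+\alpha^2/2}+e\alpha\langle\lambda_j,\Delta_j\rangle\le\exp\big(\alpha\langle\lambda_j,\rho_j\rangle+C\alpha^2\big).$$
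Markov's inequality for the resulting supermartingale gives, with probability $1-\delta/2$,
$$\sum_j\log S_j\le\alpha\sum_j\langle\lambda_j,\rho_j\rangle+C\alpha^2B+\log(2/\delta). \tag{4}$$

Next put $x=\rho_j(k)+N_j(k)$, so that $\mathbb E_jx^2\le5$. If $x\le1/\alpha$ then $\bar\rho_j(k)\ge x$, and otherwise $\bar\rho_j(k)=1/\alpha$. Hence
$$\mathbb E_je^{-\alpha\bar\rho_j(k)}\le\mathbb E_je^{-\alpha x}+\mathbb P_j(x>1/\alpha)\le e^{-\alpha\rho_j(k)+\alpha^2/2}+5\alpha^2\le e^{-\alpha\rho_j(k)+C\alpha^2}.$$
By Markov's inequality and a union bound, with probability $1-\delta/2$ every $k$ satisfies
$$\alpha\sum_j\rho_j(k)\le\alpha\sum_j\bar\rho_j(k)+C\alpha^2B+\log(2K/\delta). \tag{5}$$
Combine (3)–(5) and divide by $\alpha B$. ∎

### A.2 Section 5

#### A.2.1 Upper bounds

We prove (1) with $C\alpha$ in place of $\alpha$. Rescaling $\alpha$ then gives the stated bounds.

**Sampling error.** Let $S$ be a subset of the pool, chosen independently of the data, with $|S|\ge C(d+\log(|\mathcal G|/\delta))/\alpha^2$. Then with probability $1-\delta$,
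$$\Big|\frac1{|S|}\sum_{i\in S}\ell_i(f;k)-\ell(f;k)\Big|\le\alpha\qquad\text{for all }f\in\Delta_{\mathcal H},\ k\in\mathcal K. \tag{6}$$
To see this, apply (F2) on $S$ to the functions $|h-Y|$ and, for each $g$ and $y$, to $\mathbf 1\{Y=y\}gh$. Apply it on the pool to $\mathbf 1\{Y=y\}h$. These classes include the case $h\equiv1$, and the bounds extend to $\Delta_{\mathcal H}$ by linearity. It remains to account for the centering. It contributes at most $\mathbb P(Y=y)\,|\bar f_y-\mathbb E[f\mid Y=y]|$, which is at most the sum of the pool deviations of $\mathbf 1\{Y=y\}f$ and $\mathbf 1\{Y=y\}$.

**Proof of the upper bound in Theorem 1.** Take a bracket of norm $R=2\kappa_\infty(\alpha)$ with all widths at most $\alpha$. The pool consists of all $n$ individuals, and each reports the sketch as in Lemma 3. This gives estimates $U_g(a_i)+N_{i,g}$. For fixed $g$ and fixed data, the $N_{i,g}$ are independent and $(CR/\epsilon)$-subgaussian. Let
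$$\hat D_{g,y}(f)=\frac1n\sum_i\mathbf 1\{y_i=y\}(f(x_i)-\bar f_y)\big(U_g(a_i)+N_{i,g}\big).$$
The noise contributes at most $\frac2n\sup_h|\sum_i\mathbf 1\{y_i=y\}N_{i,g}h(x_i)|$. By (F1) and a union bound, this is at most $\alpha$ for all $g,y$ once $n\ge CR^2(d+\log(|\mathcal G|/\delta))/(\epsilon\alpha)^2$. Using $U_g$ in place of $g$ contributes at most $\alpha$. So does sampling, by (6). Thus $|\hat D_{g,y}-D_{g,y}|\le3\alpha$ on $\Delta_{\mathcal H}$.

Return a minimizer of the empirical error over $\Delta_{\mathcal H}$ subject to $\max_{g,y}|\hat D_{g,y}(f)|\le\tau+3\alpha$. Every $f\in\Delta_{\mathcal H}$ with $\mathrm{disc}(f)\le\tau$ is feasible. The output therefore has error at most $\mathrm{OPT}_\tau+2\alpha$ and discrimination at most $\tau+6\alpha$. ∎

**Proof of Lemma 5.** Let $h^*(z)=\arg\max_h\langle z,h\rangle$, which is unique as a vector on the pool for almost every $z$. Let $\Psi(z)=\mathbb E\max_h\langle z+\zeta,h\rangle$. This function is convex, and $\nabla\Psi(z)=\mathbb Eh^*(z+\zeta)$. It is twice continuously differentiable, because $h^*$ is bounded and the Laplace density has an integrable gradient.

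*Step 1: The Hessian.* Differentiating the density gives $\partial_{ii}\Psi(z)=\mathbb E[\mathrm{sign}(\zeta_i)h_i^*(z+\zeta)]/M$. By (F1),
$$\sum_i\partial_{ii}\Psi(z)\le C\sqrt{dT}/M. \tag{7}$$
With the other coordinates $z'_{-i}$ fixed, $h_i^*(z')$ is the indicator that $z'_i$ exceeds a threshold $s(z'_{-i})\in[-\infty,\infty]$. So $\partial_{ii}\Psi(z)$ is the integral over $z'_{-i}$ of the density of $z+\zeta$ at the point $(z'_{-i},s(z'_{-i}))$. Moving $z$ by at most $M$ in $\ell_1$ changes this density by a factor of at most $e$. The same is therefore true of $\partial_{ii}\Psi(z)$.

*Step 2: Stability.* Let $z_t=-\sum_{t'<t}v_{t'}$ and $G_t=\Psi(z_t-v_t)-\Psi(z_t)+\langle v_t,\nabla\Psi(z_t)\rangle$, so that $G_t\in[0,2M]$. A positive semidefinite matrix $H$ satisfies
$$v^\top Hv\le\Big(\sum_i|v_i|\sqrt{H_{ii}}\Big)^2\le\|v\|_1\sum_i|v_i|H_{ii}.$$
Taylor's theorem and Step 1 give $G_t\le\frac{eM}2\sum_i|v_t(i)|\,\partial_{ii}\Psi(z_t)$. By (7) and the hypothesis, $\mathbb E[G_t\mid\text{past}]\le CM\sqrt{d/T}$.

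*Step 3: Summation.* Jensen's inequality gives $\Psi(z_{T+1})\ge\max_h\langle z_{T+1},h\rangle$. Telescoping then gives
$$\sum_t\langle v_t,\nabla\Psi(z_t)\rangle-\min_h\sum_t\langle v_t,h\rangle\le\Psi(0)+\sum_tG_t .$$
Applying (F1) conditionally on the values $|\zeta_i|$ gives $\Psi(0)\le CM\sqrt{dT}$. Finally, $G_t-\mathbb E[G_t\mid\text{past}]$ and $\langle v_t,h_t-\nabla\Psi(z_t)\rangle$ are martingale differences bounded by $2M$. Azuma's inequality completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Each polled individual sends two $\epsilon/2$-private bits, once, so the protocol is $\epsilon$-private. Take $R=2\kappa_{\rm br}(\alpha)$, $K=4|\mathcal G|+1$ and
$$B=\Big\lceil\alpha^{-2}\log\frac{2K}{\alpha\delta}\Big\rceil,\qquad b=\Big\lceil\frac C{\epsilon^2}\Big(R^2+\frac d{\alpha^2B}\Big)\Big\rceil.$$
Then $T=Bb$ has order $(d+R^2\log\frac K{\alpha\delta})/(\epsilon\alpha)^2$.

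Fix $f^*\in\Delta_{\mathcal H}$ with $\mathrm{disc}(f^*)\le\tau$ and $\mathrm{err}(f^*)\le\mathrm{OPT}_\tau+\alpha$. We show that, for an absolute constant $C_0$, with probability $1-O(\delta)$,
$$V_\eta(\bar h)-C_0\alpha\le\hat V\le V_\eta(f^*)+C_0\alpha. \tag{8}$$

For each $t\le T$, the individuals $i_t,\dots,i_{2T}$ form an i.i.d. sample of size greater than $T$. Our choice ensures $T\ge C(d+\log(|\mathcal G|T/\delta))/\alpha^2$. So with probability $1-\delta$, (6) holds for all these samples.

For the martingale arguments, condition on the data of the whole pool and reveal the individuals one at a time. Given the past, $i_t$ is uniform among those remaining and independent of $h_t$. Write $\lambda^t$ for the weights of the batch containing $t$. They are determined by the past. Given the past, $i_t$ and $h_t$, the mean of $\hat\ell_t(f)$ is $\sum_k\lambda^t(k)\ell_{i_t}(f;k)$ for every $f$.

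*Step 1: The auditor.* Let $\rho_j(k)$ be the batch average of $\ell_{i_t}(h_t;k)$. The feedback in step 4 is $\rho_j+\Delta_j+N_j$. Here $\Delta_j$ comes from replacing $g$ by $U_g$ or $L_g$, and $N_j$ from estimating these readouts. Both vanish for $k=\mathrm{err}$.

By the choice of side, $\Delta_j(g,y,\pm)$ lies between 0 and the batch average of $W_g(a_{i_t})$. Lemma 2 gives $\langle\lambda_j,\Delta_j\rangle\le2\alpha$. The predictors $h_t$ of batch $j$ do not depend on the sketch reports of that batch. Given the earlier batches and everything else in batch $j$, $N_j(k)$ is thus an average of $b$ independent $(CR/\epsilon)$-subgaussian terms, and so is 1-subgaussian. Lemma 4 applies, and
$$\begin{aligned}V_\eta(\bar h)=\max_k\frac1T\sum_t\ell(h_t;k)&\le\max_k\frac1T\sum_t\ell_{i_t}(h_t;k)+O(\alpha)\\&\le\frac1T\sum_t\sum_k\lambda^t(k)\ell_{i_t}(h_t;k)+O(\alpha)\\&\le\hat V+O(\alpha).\end{aligned}$$
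The first inequality uses (6), Azuma's inequality and a union bound over $k$. The second is Lemma 4. The third is Azuma's inequality with increments $O(1/\epsilon)$.

*Step 2: The learner.* Let $n_y$ be the number of pool members with label $y$. The vector $v_t$ is the sum of two parts. One is supported on $i_t$ and has magnitude at most $2/\theta$. The other has magnitude $1/(\theta n_y)$ on each member with label $y=y_{i_t}$. Hence $\|v_t\|_1\le M$.

More than $T$ individuals remain at each step. So a given individual is drawn with probability at most $1/T$, and label $y$ with probability at most $n_y/T$. This gives $\mathbb E[|v_t(i)|\mid\text{past}]\le M/T$. Lemma 5, followed by Azuma's inequality and (6), yields
$$\hat V\le\frac1T\sum_t\hat\ell_t(f^*)+O(\alpha)\le\frac1T\sum_t\sum_k\lambda^t(k)\ell(f^*;k)+O(\alpha)\le V_\eta(f^*)+O(\alpha).$$
This proves (8).

*Step 3: Bisection.* Accept $\eta$ if $\hat V\le C_0\alpha$. By (8), every $\eta\ge\mathrm{err}(f^*)$ is accepted, and an accepted run has $V_\eta(\bar h)\le2C_0\alpha$. Run $\eta=1$, and then bisect $[0,1]$ down to length $\alpha$, using a fresh pool each time. The smallest accepted $\eta$ is at most $\mathrm{err}(f^*)+\alpha$, so its predictor satisfies (1) with $C\alpha$ in place of $\alpha$. There are $O(\log\frac1\alpha)$ runs. Replacing $\delta$ by $c\alpha\delta$ covers all failure events and changes only the constants. ∎

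#### A.2.2 Tools for the lower bounds

**Transcripts.** Fix the public data and public coins. Given the attributes, the probability of a transcript of the first $s$ rounds factors as $\prod_iF_{i,s}(a_i)$. Here $F_{i,s}(a)$ is the probability that individual $i$, holding $a$, sends her part of the transcript when the others send theirs. For a possible transcript, privacy gives $F_{i,s}(a)\le e^\epsilon F_{i,s}(a')$. So $F_{i,s}$ is proportional to $1+(e^\epsilon-1)\varphi_{i,s}$ for some $\varphi_{i,s}\in[0,1]^{\mathcal A}$ determined by the transcript.

Suppose that the attributes are independent. Changing the law of $a_i$ from $p$ to $p+v$ multiplies the probability of the transcript by $1+Q_{i,s}$, where
$$Q_{i,s}=\frac{\langle F_{i,s},v\rangle}{\langle F_{i,s},p\rangle},\qquad|Q_{i,s}|\le2\epsilon\,|\langle\varphi_{i,s},v\rangle|. \tag{9}$$
The bound uses $\sum_av(a)=0$. We drop the index $s$ for the full transcript.

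**Lemma 6.** *Let $P$ and $P'$ be the laws of the transcript when the attributes are independent with laws $p_i$ and $p_i+v_i$ respectively. Then $\mathrm{KL}(P\|P')\le11\epsilon^2\sum_i\mathbb E_P\langle\varphi_i,v_i\rangle^2$.*

*Proof.* The likelihood ratio is $\prod_i(1+Q_i)$. Each factor is itself the likelihood ratio of a law with the same support as $P$, so $\mathbb E_PQ_i=0$. Also $1+Q_i\ge e^{-\epsilon}$. Now use $-\log(1+Q)\le-Q+Q^2/(1+Q)$ and (9). ∎

**A family of distributions.** The features consist of two anchors $o_0,o_1$ and a free region $J\times\{\pm1\}$. The label is uniform. Given $Y=y$, the feature is $o_y$ with probability $1/3$, is $o_{1-y}$ with probability $1/6$, and is otherwise uniform on the free region.

Given $Y=0$, the attribute has law $p$, independently of $X$. Given $Y=1$, its law is
$$p+v_0\ \text{ at }o_0,\qquad p-v_0/2\ \text{ at }o_1,\qquad p+b\,v_j\ \text{ at }(j,b).$$
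The law of the public data does not depend on $p$ or on the perturbations.

For a predictor $f$, put $t_0=f(o_1)-f(o_0)$ and $f_j=f(j,1)-f(j,-1)$. We have $D_{g,0}(f)=0$. The perturbation of $p$ has mean zero given $Y=1$, so $D_{g,1}(f)=\frac12\langle g,\ \frac1{4|J|}\sum_jf_jv_j-\frac16t_0v_0\rangle$. Thus
$$\mathrm{err}(f)=\frac12-\frac{t_0}{12},\qquad\mathrm{disc}(f)=\frac1{24}\Big\|\frac3{|J|}\sum_{j\in J}f_jv_j-2t_0v_0\Big\|_{\mathcal G}. \tag{10}$$
Suppose that some exactly fair $f\in\Delta_{\mathcal H}$ has $t_0=1$. Then every predictor with excess error at most $1/200$ has
$$t_0\ge0.94. \tag{11}$$

#### A.2.3 Lower bounds in Theorems 1 and 2

**Step 1: Fairness requires learning the signs.** Place the anchors and the free region on a shattered set, with $|J|=\lfloor d/2\rfloor-1\ge d/5$. Let $(p,u)$ be a random pair with $|u|\le p$, $\sum_au(a)=0$ and $\|u\|_{\mathcal G}=24\alpha$. Draw independent uniform signs $\sigma_j$, and set $v_0=u$ and $v_j=\sigma_ju$.

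Let $\bar t=|J|^{-1}\sum_j\sigma_jf_j$. By (10), $\mathrm{disc}(f)=\alpha|3\bar t-2t_0|$. By shattering, $\Delta_{\mathcal H}$ contains a predictor with $t_0=1$ and $f_j=2\sigma_j/3$, and it is exactly fair. So (11) applies, and a successful output has $\bar t\ge0.29$. Since $\bar t\ge-1$ always, $\mathbb E\bar t\ge0.16$.

Let $\mathrm{KL}_j$ be the divergence between the laws of the learner's view under $\sigma$ and under $\sigma$ with its $j$-th sign flipped. Since $|f_j|\le1$, Pinsker's inequality gives $\mathbb E[\sigma_jf_j]\le\mathbb E\sqrt{\mathrm{KL}_j/2}$. Each individual is affected by at most one sign, and flipping it changes her attribute law by $\pm2u$. Jensen's inequality and Lemma 6, applied conditionally on the public data and coins, give
$$0.16^2\le\frac1{2|J|}\sum_j\mathbb E\,\mathrm{KL}_j\le\frac{22\epsilon^2}{|J|}\sum_{i=1}^n\mathbb E\langle\varphi_i,u\rangle^2. \tag{12}$$

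**Step 2: One round.** Let $R<\kappa_\infty(48\alpha)$, and take $(p,u)$ from Lemma 1(a) with $\beta=24\alpha$. Given the public data and coins, $\varphi_i$ depends only on the message of individual $i$. The law of this message is at most $e^\epsilon$ times its law at a fixed attribute value, and the latter does not depend on $(p,u,\sigma)$. Hence $\mathbb E\langle\varphi_i,u\rangle^2\le e\beta^2/R^2$. Now (12) gives $n\ge c\,dR^2/(\epsilon\alpha)^2$. Letting $R$ increase to $\kappa_\infty(48\alpha)$ completes the proof of Theorem 1.

**Step 3: The term $d$, in any number of rounds.** Choose $a,a'$ separated by some group. Let $p$ be uniform on them, and let $u$ equal $24\alpha$ at $a$, $-24\alpha$ at $a'$ and zero elsewhere. Then $|\langle\varphi_i,u\rangle|\le24\alpha$ always, and (12) gives $n\ge c\,d/(\epsilon\alpha)^2$.

**Step 4: The term $\kappa_{\rm br}^2$, in any number of rounds.** Let $R<\kappa_{\rm br}(96\alpha)$, and take $(p,u)$ from Lemma 1(b) with $\beta=48\alpha$. Keep the same law for the public data.

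Under the null, $A\sim p$ independently of $(X,Y)$. Every predictor is then exactly fair, so (11) holds with probability at least $0.9$.

Under the alternative $u$, individuals with $(X,Y)=(o_0,1)$ have attribute law $p+u$, and all others have law $p$. A predictor satisfying (11) has $f(o_0)\le0.06$ and $\mathbb E[f\mid Y=1]\ge0.94/3$. Therefore
$$\mathrm{disc}(f)=\frac\beta{12}\,\big|f(o_0)-\mathbb E[f\mid Y=1]\big|>\frac\beta{48}=\alpha.$$
So (11) has probability at most $0.1$ under each alternative.

By Pinsker's inequality, the divergence from the null to each alternative is at least 1. The null transcript is independent of $u$, so Lemma 6 bounds the average of these divergences by $11\epsilon^2n\beta^2/R^2$. Thus $n\ge cR^2/(\epsilon\alpha)^2$. Together with Step 3, this completes the proof of Theorem 2. ∎

#### A.2.4 Proof of Theorem 3

We first show that signs with limited independence are invisible to an adaptive protocol until it has gathered enough information about them.

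Fix the public data and coins. Under a null law, let the attributes be independent, with law $p$ for the individuals in a set $S$. Let $v$ satisfy $|v|\le p/4$ and $\sum_av(a)=0$. For $\chi\in\{\pm1\}^S$, let $P_\chi$ be obtained by changing these laws to $p+\chi_iv$. For $i\in S$ define $Q_{i,s}$ by (9). Then $Q_{i,0}=0$ and $|Q_{i,s}|\le1/4$.

Under the null, given the first $s-1$ rounds, the messages of round $s$ are independent. The message of $i\in S$ has probability $\langle F_{i,s},p\rangle/\langle F_{i,s-1},p\rangle$. Summing $F_{i,s}$ over this message gives $F_{i,s-1}$, so $(Q_{i,s})_s$ is a martingale. Define
$$I_s=\sum_{s'\le s}\sum_{i\in S}\mathrm{Var}\big(Q_{i,s'}\mid\text{first }s'-1\text{ rounds}\big).$$
This is a function of $p$, $v$, the public data, the coins and the first $s-1$ rounds. It does not involve the attribute laws outside $S$. Under the null, $\mathbb EI_s=\sum_{i\in S}\mathbb EQ_{i,s}^2$.

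For an integer $q\ge0$, the *stopped protocol* halts just before the first round $s$ with $I_s>q/32$.

**Lemma 7.** *The transcript of the stopped protocol has the following properties.*

*(i) If $\chi$ consists of $q$-wise independent uniform signs, then $\mathbb E_\chi P_\chi$ is within $(2/3)^q$ of the null in total variation.*

*(ii) For every $\chi$ and every event $E$, $P_\chi(E)\le e^{q/4}\sqrt{P_{\rm null}(E)}$.*

*Proof.* For complex $z$ with $|z|\le2$, let $\Lambda_s(z)=\prod_{i\in S}(1+z\chi_iQ_{i,s})$. Round $s$ multiplies this by
$$\prod_{i\in S}\big(1+z_i(Q_{i,s}-Q_{i,s-1})\big),\qquad z_i=\frac{z\chi_i}{1+z\chi_iQ_{i,s-1}},\qquad|z_i|\le4.$$
Under the null, the increments are conditionally independent and centered. The squared modulus of this factor therefore has conditional mean at most $e^{16(I_s-I_{s-1})}$. So $|\Lambda_s(z)|^2e^{-16I_s}$ is a supermartingale, and the stopped value $\Lambda(z)$ satisfies
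$$\mathbb E_{\rm null}|\Lambda(z)|^2\le e^{q/2}.$$
The likelihood ratio of $P_\chi$ to the null is $\Lambda(1)$, so (ii) follows from the Cauchy–Schwarz inequality.

Write $\Lambda(z)=\sum_j\mathsf e_jz^j$, where $\mathsf e_j$ is the $j$-th elementary symmetric polynomial in the numbers $\chi_iQ_i$. Averaging the last display over the circle $|z|=2$ gives $\sum_j4^j\,\mathbb E_{\rm null}\mathsf e_j^2\le e^{q/2}$. Hence $\mathbb E_{\rm null}|\mathsf e_j|\le2^{-j}e^{q/4}$ for every $\chi$. By limited independence, $\mathbb E_\chi\mathsf e_j=0$ for $1\le j\le q$ and every transcript. Thus
$$\mathbb E_{\rm null}\big|\mathbb E_\chi\Lambda(1)-1\big|\le\sum_{j>q}2^{-j}e^{q/4}=(e^{1/4}/2)^q\le(2/3)^q.\qquad∎$$

**Step 1: The class.** Let $\nu=\lfloor(d-3)/r\rfloor$, so that $\nu\ge\max\{2,d/(5r)\}$. Let $J=\{1,\dots,r\}\times\mathbb F_2^\nu$. The free points with first coordinate $\ell$ form *block $\ell$*. The class $\mathcal H$ consists of the constants and of all functions that are arbitrary on the anchors and satisfy
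$$h(\ell,x,b)=\tfrac12\big(1+b(-1)^{\langle s_\ell,x\rangle}\big)$$
for some keys $s_1,\dots,s_r\in\mathbb F_2^\nu$. It has at most $2^{r\nu+3}$ members. It shatters the anchors together with the points $(\ell,x,1)$ with $x$ a standard basis vector. Its VC dimension therefore lies between $\max\{4,d/5\}$ and $d$.

Set $\beta=512r^2\alpha$, take $0<R<\kappa_1(\beta)$, and let $q=\lfloor\nu/(2\log_2(n+1))\rfloor$. It suffices to prove
$$n\log(n+1)\ge c\,dR^2/(r^5\epsilon^2\alpha^2). \tag{13}$$

Two cases follow from Theorem 2. If $R^2<40r^3$, its first term gives (13). If $(2r+2)(2/3)^q>0.1$, then $d\le Cr\log(2r)\log(n+1)$, and its second term gives (13) because $R<\kappa_{\rm br}(96\alpha)$. Assume from now on that neither case holds.

**Step 2: The chain.** Take $p$ and independent copies $u_1,\dots,u_r$ of $u$ from Lemma 1(c), and put $u_{r+1}=0$. Draw independent uniform keys, and set
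$$v_0=\frac{3u_1}{16r},\qquad v_{(\ell,x)}=(-1)^{\langle s_\ell,x\rangle}\,\frac{u_\ell-u_{\ell+1}}8.$$
For a predictor $f$, let $t_\ell=2^{-\nu}\sum_xf_{(\ell,x)}(-1)^{\langle s_\ell,x\rangle}$. By (10),
$$\mathrm{disc}(f)=\frac1{64r}\Big\|\sum_{\ell=1}^r(t_\ell-t_{\ell-1})u_\ell\Big\|_{\mathcal G}.$$
The hypothesis with the true keys and $t_0=1$ has $t_\ell=1$ for all $\ell$. It is exactly fair, so (11) applies.

Choose $g_\ell$, as a function of $u_\ell$, with $|\langle g_\ell,u_\ell\rangle|=\beta$. For $\ell'\ne\ell$, independence gives $\mathbb E\langle g_\ell,u_{\ell'}\rangle^2\le\beta^2/R^2$. By Markov's inequality and a union bound, with probability at least $1-4r^3/R^2\ge0.9$,
$$\sum_{\ell'\ne\ell}|\langle g_\ell,u_{\ell'}\rangle|\le\beta/2\qquad\text{for all }\ell.$$
On this event, test against the $g_\ell$ for which $|t_\ell-t_{\ell-1}|$ is largest. This gives
$$\mathrm{disc}(f)\ge\frac\beta{128r}\max_\ell|t_\ell-t_{\ell-1}|\ge4\alpha\,|t_r-t_0|.$$
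A successful output then has $t_r\ge0.94-0.25>1/2$. Hence
$$\mathbb P(t_r\ge1/2)\ge0.8. \tag{14}$$

**Step 3: One link per round.** Call the anchors block 0. For $0\le\ell\le r+1$, let $P_\ell$ be the experiment in which blocks $0,\dots,\ell-1$ carry their perturbations and all other attributes have law $p$. The true experiment is $P_{r+1}$. The data in $P_\ell$ depend on the hidden variables only through $u_1,\dots,u_\ell$ and $s_1,\dots,s_{\ell-1}$.

Let $\Omega_\ell$ consist of $u_1,\dots,u_r$, the public data, the public coins and the first $\ell$ rounds. Let $\delta_\ell$ be the total variation distance between the laws of $\Omega_\ell$ under $P_\ell$ and under $P_{\ell+1}$. Then $\delta_0=0$.

Fix $1\le\ell\le r$. Let $S$ be the set of individuals in block $\ell$ with label 1, and let $v=(u_\ell-u_{\ell+1})/8$, so that $|v|\le p/4$. Let $E_\ell$ be the event that $I_\ell>q/32$ for this $S$ and $v$. This event is determined by $\Omega_{\ell-1}$.

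Under $P_{\ell-1}$, the individuals in $S$ have attribute law $p$, and $v$ is independent of the learner's view. Also $\mathbb E|S|\le n/r$. So (9) and the hiding property give
$$\mathbb EI_\ell\le4\epsilon^2\,\mathbb E\sum_{i\in S}\langle\varphi_{i,\ell},v\rangle^2\le\frac{\epsilon^2n\beta^2}{rR^2}.$$
Let $\mu=32\epsilon^2n\beta^2/(rR^2q)$. Markov's inequality gives $P_{\ell-1}(E_\ell)\le\mu$, and hence
$$P_\ell(E_\ell)\le\delta_{\ell-1}+\mu.$$

Next we compare $P_\ell$ with $P_{\ell+1}$. Except with probability $(n+1)^q2^{-\nu}\le2^{-\nu/2}\le2^{-q}$, every set of at most $q$ of the sampled vectors $x_i\in\mathbb F_2^\nu$ is linearly independent. In that case the signs $\chi_i=b_i(-1)^{\langle s_\ell,x_i\rangle}$, $i\in S$, are $q$-wise independent and uniform over the choice of $s_\ell$.

Apply Lemma 7(i) to the first $\ell$ rounds, with null $P_\ell$, conditionally on the directions, the earlier keys, the public data and the coins. It shows that the stopped versions of $\Omega_\ell$ under $P_\ell$ and $P_{\ell+1}$ are within $2(2/3)^q$ in total variation. The stopped version determines whether $E_\ell$ occurs, and it equals $\Omega_\ell$ outside $E_\ell$. Therefore
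$$\max\{\delta_\ell,\ P_{\ell+1}(E_\ell)\}\le P_\ell(E_\ell)+2(2/3)^q\le\delta_{\ell-1}+\mu+2(2/3)^q.$$
By induction,
$$P_{r+1}(E_r)\le r\mu+2r(2/3)^q. \tag{15}$$

**Step 4: The last key stays unknown.** Under $P_r$, the output is independent of $s_r$. Parseval's identity gives $\mathbb Et_r^2\le2^{-\nu}$, so $P_r(t_r\ge1/2)\le4\cdot2^{-\nu}$. Apply Lemma 7(ii) conditionally on all hidden variables, the public data and the coins, and then use Jensen's inequality. Since $\nu\ge2q$,
$$P_{r+1}\big(\{t_r\ge1/2\}\setminus E_r\big)\le2e^{q/4}2^{-\nu/2}\le2(2/3)^q. \tag{16}$$

Combining (14)–(16) gives
$$0.8\le r\mu+(2r+2)(2/3)^q\le r\mu+0.1.$$
Hence $n\ge c\,qR^2/(\epsilon\beta)^2$. Since $q\ge1$, we have $q\ge c\,d/(r\log(n+1))$. Substituting $\beta=512r^2\alpha$ proves (13). ∎
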